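# Local Causal Discovery When Only the Treatment Mechanism Is Generic

Claude

*Autonomous unpublished manuscript*

## Abstract

When the causal graph is unknown, conditional independence tests can still confine an average treatment effect (ATE) to a finite set of values. Local discovery algorithms compute this set from a small part of the graph, but their guarantees rely on faithfulness assumptions about mechanisms other than the treatment's. We introduce Local Discovery using Family Checks (LDFC), which tests candidate parent sets of the treatment against a single rule. Under faithfulness, LDFC returns exactly the ATE values of the Markov equivalence class. In every linear Gaussian model, its output contains the true ATE for almost every treatment equation, however the other equations are chosen. Exhaustive use of the rule gives, at every Gaussian distribution, the smallest output that an independence-based algorithm with this guarantee can have. If the treatment has $d$ neighbors, LDFC adds at most $|\mathbf V|+4\cdot2^d$ tests to an existing search under faithfulness, and $2^{d-1}-2$ tests are necessary in the worst case. A reweighted rule extends the guarantee to discrete models.

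## 1 Introduction

Adjusting for the parents of a treatment $X$ identifies its ATE $\theta^*$ on an outcome $Y$, but the parents are often unknown. A standard remedy is to report the set $\Theta^*$ of ATE values across the Markov equivalence class (MEC) of the true graph. This set depends only on the edges at $X$ (Maathuis et al., 2009). Gupta et al. (2023) proposed Local Discovery using Eager Collider Checks (LDECC) to compute it. Their main theorem states that LDECC returns $\Theta^*$ under the causal faithfulness assumption (CFA), given a conditional independence (CI) oracle.

The question concerns one node, but the CFA constrains every mechanism in the system. Gupta et al. also give weaker sufficient conditions, which still involve distant colliders, and leave further weakening open. The usual defense of the CFA is that it holds when all parameters are generic. This may be credible for the way a treatment is assigned and doubtful for the system that receives it, where regulation can make effects cancel.

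In this work, we show that **only the treatment mechanism needs to be generic**. We introduce the *family check*, a rule by which an observed independence refutes a candidate parent set, and build LDFC on it (Sec. 4). Our main result (Thm. 7) has three consequences.

- Under the CFA, LDFC returns $\Theta^*$, without parametric assumptions.
- In linear Gaussian models, its output contains $\theta^*$ for almost every treatment equation. The other equations may be adversarial.
- No CI algorithm with the latter guarantee can exclude a value that survives all family checks.

We then bound the number of tests from above and below (Sec. 4.1). Finally, we give a model in which PC, sequential discovery, LDECC and the sparsest Markov graph all miss the true ATE for almost every treatment equation, and we extend the guarantee to discrete variables (Sec. 4.2).

## 2 Related Work

Sequential methods explore the graph outward from the treatment (Yin et al., 2008; Wang et al., 2014). Gupta et al. (2023) represent them by an algorithm called Sequential Discovery (SD). Schubert et al. (2026) show that LDECC can retain a false neighbor and miss an orientation, so we do not rely on its correctness. They give a sound and complete local method for finding optimal adjustment sets. Li et al. (2026) allow latent variables and selection bias. Franquesa Monés et al. (2026) learn the whole MEC with $|\mathbf V|^{O(s)}$ tests, where $s$ is the size of its largest undirected clique. The main guarantees of these works assume faithfulness.

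Other works replace the CFA by adjacency faithfulness (Ramsey et al., 2006), triangle faithfulness (Zhang and Spirtes, 2008), 2-adjacency faithfulness (Marx et al., 2021), or the sparsest Markov representation assumption (Raskutti and Uhler, 2018). Teh et al. (2024) show that the last is the weakest correctness condition among the existing notions of minimality. All of these restrict mechanisms throughout the graph. Mazaheri et al. (2026) relax faithfulness using interventions, whereas we use only observational data.

Several earlier ideas enter our arguments. The family check extends the eager collider check, which is related to the rules of Claassen and Heskes (2011). Requiring independences to survive parameter changes is Pearl's (2009) notion of stability, which we apply to one mechanism. Lemeire and Janzing (2013) distinguish unfaithfulness within a mechanism from tuning between mechanisms. Our lower bound hides an independence at an untested conditioning set, as do those of Zhang et al. (2024) and Franquesa Monés et al. (2026).

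## 3 Preliminaries

The distribution $P$ is Markov to a causal DAG $G^*$ on observed nodes $\mathbf V$. We write $\mathrm{Pa}$, $\mathrm{Ne}$ and $\mathrm{An}$ for parents, neighbors and ancestors. Each node is its own ancestor and descendant. An unshielded collider (UC) is a triple $A\to W\leftarrow B$ with $A,B$ nonadjacent. An edge is *compelled* if its direction is constant across the MEC. The CPDAG directs exactly the compelled edges. Let $\mathcal P(G)$ be the collection of parent sets of $X$ across the MEC of $G$.

For $\mathbf S\subseteq\mathbf V\setminus\{X\}$, put $\mathbf S^+=\mathbf S\cup\{X\}$. Let $\theta_{\mathbf S}$ be the effect obtained by adjusting for $\mathbf S$, with $\theta_{\mathbf S}=0$ if $Y\in\mathbf S$. We assume enough positivity for these effects to be defined. Then
$$\theta^*=\theta_{\mathrm{Pa}(X)},\qquad \Theta^*=\{\theta_{\mathbf S}:\mathbf S\in\mathcal P(G^*)\}.$$

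A CI test asks an oracle whether $A\perp B\mid\mathbf C$, for distinct nodes $A,B\notin\mathbf C$. Define
$$\mathrm{Dep}(A\mid\mathbf C)=\{A\}\cup\{W\notin\mathbf C\cup\{A\}:W\not\perp A\mid\mathbf C\}.$$
Define $\mathrm{Dep}_G$ in the same way using d-connection in $G$. The CFA says that independence and d-separation in $G^*$ coincide.

A *linear Gaussian model* has centered, independent Gaussian errors with positive variances. Its *treatment equation* is $X=\beta^\top\mathrm{Pa}(X)+\varepsilon$, with parameters $\beta$ and $t=\mathrm{Var}(\varepsilon)$.

**Definition 1 (Robust algorithm).** A *CI algorithm* is a deterministic procedure that adaptively runs CI tests and returns a list of sets $\mathbf S$. Its *ATE set* consists of the corresponding values $\theta_{\mathbf S}$. It is *robust* if, for every DAG and every choice of linear Gaussian equations for the nodes other than $X$, its ATE set contains $\theta^*$ for Lebesgue-almost every $(\beta,t)$.

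Some exceptions must be allowed. For any $\mathbf S$, every nonsingular Gaussian distribution arises from a complete DAG with $\mathrm{Pa}(X)=\mathbf S$. A guarantee for every treatment equation would therefore force an algorithm to return every $\theta_{\mathbf S}$.

We use the following published facts.

- **(G1)** Two DAGs are Markov equivalent iff they have the same skeleton and UCs (Verma and Pearl, 1990).
- **(G2)** A set $\mathbf C$ d-separates $A$ and $B$ iff it separates them in the moral graph of $\mathrm{An}(\{A,B\}\cup\mathbf C)$. In a DAG without UCs, this is equivalent to separation in the skeleton (Lauritzen, 1996).
- **(G3)** Every compelled edge $k\to z$ occurs in the CPDAG in one of four configurations (Andersson et al., 1997, Thm. 4.1):
  - (a) $c\to k\to z$, with $c,z$ nonadjacent;
  - (b) $k\to z\leftarrow c$, with $k,c$ nonadjacent;
  - (c) $k\to c\to z$;
  - (d) $k-c_1\to z$ and $k-c_2\to z$, with $c_1,c_2$ nonadjacent.
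- **(G4)** Suppose $\mathbf S\subseteq\mathrm{Ne}(X)$ contains all compelled parents and no compelled child of $X$. If directing the edges from $\mathbf S$ into $X$ creates no new UC at $X$, then $\mathbf S\in\mathcal P(G)$ (Maathuis et al., 2009, Lemma 3.1).
- **(G5)** For every DAG, almost all linear Gaussian parameters are faithful, as are almost all probability tables for variables with finitely many, and at least two, values (Spirtes et al., 2000; Meek, 1995).

## 4 Local Discovery using Family Checks (LDFC)

In this section, we define the family check, characterize it graphically and probabilistically, and state the main theorem. Full proofs are in Appendix A.

**Definition 2 (Family check).** An independence $A\perp B\mid\mathbf C$ *refutes* $\mathbf S\subseteq\mathbf V\setminus\{X\}$ if all of the following hold:

- **(F1)** $\mathrm{Dep}(A\mid\mathbf C)$ meets $\mathbf S^+$;
- **(F2)** $\mathrm{Dep}(B\mid\mathbf C)$ meets $\mathbf S^+$;
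- **(F3)** $\mathrm{Dep}(X\mid\mathbf S)$ meets $\{A,B\}\cup\mathbf C$.

Nodes in these intersections are *witnesses*. A d-separation *refutes $\mathbf S$ in $G$* if the conditions hold with $\mathrm{Dep}_G$.

Informally, both sides of the independence are tied to the proposed family of $X$, and $X$ would influence one of the variables involved. For example, consider a faithful model with edges $A\to W\leftarrow B$ and $W\to X\to Y$. The independence $A\perp B$ refutes $\emptyset$ and $\{Y\}$, as an eager collider check would. The independence $W\perp Y\mid X$ refutes $\{W,Y\}$. The only subset of $\mathrm{Ne}(X)$ that survives is $\{W\}$.

**Definition 3 (Family faithfulness).** Let $\mathcal S_0$ consist of the sets refuted by no independence of $P$, and let $\Theta_0=\{\theta_{\mathbf S}:\mathbf S\in\mathcal S_0\}$. *Family faithfulness* (FF) holds if $\mathrm{Pa}(X)\in\mathcal S_0$.

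The next result shows that this one rule does the work of collider detection and all orientation rules.

**Proposition 4 (Graphical characterization).** Let $G$ be a DAG containing $X$.

1. If $\mathbf S\in\mathcal P(G)$, then no d-separation refutes $\mathbf S$ in $G$.
2. Choose an arbitrary d-separating set for each nonadjacent pair. If $\mathbf S\notin\mathcal P(G)$, then one of the chosen d-separations refutes $\mathbf S$ in $G$.

The rule also has an exact meaning when no graph is faithful to $P$. For a kernel $q(x\mid\mathbf s)$, let $P^{\mathbf S,q}$ have density
$$p(\mathbf v)\,\frac{q(x\mid\mathbf s)}{p(x\mid\mathbf s)}.$$
If $\mathbf S=\mathrm{Pa}(X)$, this replaces the treatment mechanism by $q$. We write $P^{\mathbf S,\beta,t}$ when $q=\mathcal N(\beta^\top\mathbf s,t)$.

**Proposition 5 (Gaussian characterization).** Let $P$ be any centered nonsingular Gaussian distribution. An independence of $P$ holds in $P^{\mathbf S,\beta,t}$ for all $(\beta,t)$ iff it does not refute $\mathbf S$.

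Running every possible test computes $\Theta_0$. LDFC instead lets an existing algorithm propose refutations and then verifies them.

**Definition 6 (Search).** A *search* is a deterministic procedure based on CI tests that always halts. Under the CFA, it must return:

1. a set $\mathbf R\supseteq\mathrm{Ne}(X)\cup\{X\}$ whose induced subgraph satisfies $\mathcal P(G^*[\mathbf R])=\mathcal P(G^*)$;
2. a DAG $H$ that is Markov equivalent to $G^*[\mathbf R]$;
3. a d-separator $\mathbf C_{AB}$ in $G^*$ for each nonadjacent pair that lies in $\mathbf R$ or contains $X$.

Without the CFA, its output may be wrong or missing.

Any algorithm that learns the MEC gives a search with $\mathbf R=\mathbf V$. SD gives a local search, provided it processes all current neighbors of $X$ before stopping (Appendix A.2).

**Algorithm LDFC.**

1. Run a search to obtain $\mathbf R$, $H$ and the sets $\mathbf C_{AB}$.
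2. Set $\mathbf N=\mathbf V\setminus\{X\}$. Delete each $B$ for which $\mathbf C_{XB}$ was returned and a test confirms $X\perp B\mid\mathbf C_{XB}$.
3. For each $\mathbf S\subseteq\mathbf N$:
   - Without running tests, look for a pair $A,B$ whose d-separation by $\mathbf C_{AB}\cap\mathbf R$ refutes $\mathbf S$ in $H$.
   - If there is one, choose one such pair and three witnesses. Test $A\perp B\mid\mathbf C_{AB}$ and the three corresponding dependences in (F1)–(F3).
   - Discard $\mathbf S$ only if a pair was found and all four claims are confirmed.
4. Return the remaining sets. Call their ATE set $\Theta_{\mathrm{LDFC}}$.

**Theorem 7 (Correctness and optimality).** With a CI oracle and any search, the following hold.

- **(a)** Under FF, $\theta^*\in\Theta_0\subseteq\Theta_{\mathrm{LDFC}}$.
- **(b)** Under the CFA, FF holds and $\Theta_0=\Theta_{\mathrm{LDFC}}=\Theta^*$.
- **(c)** Fix any DAG and any linear Gaussian equations for the nodes other than $X$. Then FF holds for all $(\beta,t)$ outside the zero set of a nonzero polynomial. Hence LDFC and the exhaustive algorithm returning $\mathcal S_0$ are robust.
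- **(d)** At every centered nonsingular Gaussian distribution, the ATE set of every robust CI algorithm contains $\Theta_0$.

*Proof sketch.* LDFC discards a set only after verifying a refutation, which gives (a). Prop. 4 gives (b). An independence that holds at a generic treatment equation holds at all of them, so Prop. 5 gives (c). For (d), every unrefuted set is the true parent set in a model whose generic treatment equations reproduce exactly the observed independences. ∎

Thus $\Theta_0$ is the smallest possible robust answer, and on faithful distributions robustness does not enlarge the answer at all.

**Remark.** Parts (a) and (c) remain true if the DAG has hidden nodes that are not parents of $X$. Their proofs use only that $\theta^*=\theta_{\mathrm{Pa}(X)}$ and that changing the treatment equation produces $P^{\mathrm{Pa}(X),\beta,t}$ on the observed nodes.

### 4.1 Comparison of computational requirements

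Let $d=|\mathrm{Ne}(X)|$, and let $T$ count CI tests.

**Proposition 8 (Upper bound).** Under the CFA, $T_{\mathrm{LDFC}}\le T_{\mathrm{search}}+|\mathbf V|+4\cdot2^d$.

*Proof.* Step 2 runs fewer than $|\mathbf V|$ tests and leaves $\mathbf N=\mathrm{Ne}(X)$. Step 3 runs at most four tests per subset. ∎

With PC as the search, this improves on the bound $T_{\mathrm{PC}}+O(|\mathbf V|^2)+O(|\mathbf V|2^d)$ given for LDECC. The same additive overhead applies to SD and to the algorithm of Franquesa Monés et al. (2026). Some term of order $2^d$ is unavoidable.

**Proposition 9 (Lower bound).** For each $d\ge3$, there is a faithful linear Gaussian model on $d+4$ nodes, with $|\mathrm{Ne}(X)|=d$, that has the following property. Every robust CI algorithm that returns $\Theta^*$ on this model runs at least $2^{d-1}-2$ tests on it.

### 4.2 Comparison of faithfulness requirements

We first show that a generic treatment mechanism does not rescue the standard methods.

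**Proposition 10 (Standard methods are not robust).** There are a nine-node DAG and linear Gaussian equations for the nodes other than $X$ such that $\theta^*\ne0$ and, for almost every treatment equation:

1. PC, SD and LDECC mark $Y$ as a parent of $X$;
2. every DAG to which $P$ is Markov, and which either has the fewest edges or is adjacency faithful, contains $Y\to X$.

All these approaches therefore report the ATE set $\{0\}$, whereas LDFC retains $\theta^*$. The example also shows that FF is strictly weaker than the CFA. Part of the CFA suffices to keep $\Theta_0$ inside $\Theta^*$.

**Proposition 11 (Exactness under partial faithfulness).** Suppose every independence $A\perp B\mid\mathbf C$ with $A\in\mathrm{Ne}(X)\cup\{X\}$ is a d-separation in $G^*$. Then $\Theta_0\subseteq\Theta^*$. If FF also holds and all edges at $X$ are compelled, then $\Theta_0=\Theta^*=\{\theta^*\}$.

Prop. 5 uses Gaussianity. For discrete variables, we can test the invariance directly. Call $\mathbf S$ *stable* if every independence of $P$ holds in $P^{\mathbf S,q}$ for every positive kernel $q$. Put $\Theta_{\mathrm{rw}}=\{\theta_{\mathbf S}:\mathbf S\text{ is stable}\}$.

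Each $P^{\mathbf S,q}$ is a reweighting of $P$, so $\Theta_{\mathrm{rw}}$ requires no experiments. Independence is a polynomial condition on $q$, so a single uniformly random $q$ decides stability with probability one.

**Theorem 12 (Discrete models).** Fix a DAG whose variables have finitely many, and at least two, values. Consider strictly positive probability tables.

1. For every choice of tables at the nodes other than $X$, we have $\theta^*\in\Theta_{\mathrm{rw}}$ for almost every treatment table.
2. For almost every choice of all tables, $\Theta_{\mathrm{rw}}=\Theta^*$.

## 5 Conclusion

Family checks recover the usual ATE set under faithfulness. In linear Gaussian models, they retain the true effect when only the treatment mechanism is generic, and their exhaustive use is optimal among CI algorithms with that guarantee.

All our results concern oracles. We do not claim that FF follows from the earlier relaxations of faithfulness, and our discrete guarantee needs reweighted distributions. Finite-sample guarantees and hidden parents of the treatment remain open.

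## Appendix A Omitted proofs for Section 4

### A.1 The two characterizations

Throughout, $\mathbf T=\{A,B\}\cup\mathbf C$.

**Proof of Proposition 4.**

*Possible parent sets are not refuted.* Replacing $G$ by an equivalent DAG, assume $\mathbf S=\mathrm{Pa}(X)$. Let $\mathbf C$ d-separate $A$ and $B$. If $X\notin\mathrm{An}(\mathbf T)$, then all nodes of $\mathbf T$ are non-descendants of $X$, and (F3) fails.

Otherwise, $\mathbf S^+$ is a clique in the moral graph of $\mathrm{An}(\mathbf T)$. After deleting $\mathbf C$, the nodes $A$ and $B$ lie in different components, and the clique misses one of them, say that of $A$. For $W\in\mathbf S^+\setminus\mathbf C$, the moral graph of $\mathrm{An}(\{A,W\}\cup\mathbf C)$ is a subgraph of this moral graph. By (G2), $\mathbf C$ d-separates $A$ and $W$. Thus (F1) fails.

*All other sets are refuted.* Suppose none of the chosen d-separations refutes $\mathbf S$. Put $\mathbf U=\mathrm{An}(\mathbf S^+)$. Let $\mathbf K$ be the component of $X$ in the skeleton of $G[\mathbf U\setminus\mathbf S]$. By (G2), $\mathbf K\subseteq\mathrm{Dep}_G(X\mid\mathbf S)$.

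Call a nonadjacent pair *critical* if both nodes lie in $\mathbf S^+$, or if they have a common child in $\mathbf U$. The chosen d-separation of a critical pair satisfies (F1) and (F2). In the first case, the endpoints themselves are witnesses. In the second, the separator contains no descendant of the common child, so both endpoints have an open directed path through that child to $\mathbf S^+$. Hence (F3) must fail, and
$$\text{neither a critical pair nor its chosen separator meets }\mathbf K.\tag{1}$$

We claim that there is no compelled edge $k\to z$ with $k\in\mathbf K$ and $z\in\mathbf U$. Otherwise, choose one with $z$ earliest in a topological order, and consider the configurations of (G3).

- In (b), the pair $\{k,c\}$ is critical, contradicting (1).
- In (c), the compelled edge $k\to c$ has an earlier head in $\mathbf U$.
- In (d), the pair $\{c_1,c_2\}$ is critical. The unshielded triple $c_1-k-c_2$ is undirected in the CPDAG, so $k$ is a non-collider on it. The separator therefore contains $k$, contradicting (1).

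In (a), we have $c\in\mathbf U$, and minimality of $z$ gives $c\notin\mathbf K$. As $c$ is adjacent to $k$, it follows that $c\in\mathbf S$. Take a directed path $z=z_0\to\cdots\to z_m$ in $G$, stopped at its first node in $\mathbf S^+$. Then $k,z_0,\ldots,z_{m-1}\in\mathbf K$.

If $c$ is adjacent to some $z_j$, take the least such $j$. We have $j\ge1$, and acyclicity gives $c\to z_j$. Thus $\{c,z_{j-1}\}$ is critical, contradicting (1). Otherwise, $\{c,z_m\}\subseteq\mathbf S^+$ is critical. Its separator must block $c\to k\to z_0\to\cdots\to z_m$, whose interior lies in $\mathbf K$. This again contradicts (1) and proves the claim.

We now check the hypotheses of (G4), using $X\in\mathbf K$.

- Every node of $\mathbf S$ is adjacent to $X$, by (1).
- No node of $\mathbf S$ is a compelled child of $X$, by the claim.
- A compelled parent outside $\mathbf S$ would lie in $\mathbf K$, contradicting the claim.
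- If $A,B\in\mathbf S$ are nonadjacent, their separator omits $X$ by (1). Hence $A\to X\leftarrow B$ is already a UC.

Therefore $\mathbf S\in\mathcal P(G)$. ∎

**Proof of Proposition 5.** We identify sets of nodes with random vectors. Let $e=X-\beta_0^\top\mathbf S$ be the regression residual of $X$ on $\mathbf S$. Put $t_0=\mathrm{Var}(e)$ and $v=\mathrm{Cov}(\mathbf V,e)/t_0$. Then $v_X=1$, $v_{\mathbf S}=0$, and the support of $v$ is $\mathrm{Dep}(X\mid\mathbf S)$.

The vector $\mathbf V-vX$ is independent of $e$ and has $\mathbf S$ as a subvector. Hence $P^{\mathbf S,\beta,t}$ is the law of
$$(\mathbf V-vX)+v(\beta^\top\mathbf S+\varepsilon),\tag{2}$$
where $\varepsilon\sim\mathcal N(0,t)$ is independent of $\mathbf V$. In particular, its covariance matrix is polynomial in $(\beta,t)$.

*If there is no refutation, the independence persists.* If (F3) fails, then $v_{\mathbf T}=0$, and (2) leaves the law of $\mathbf T$ unchanged. If (F1) fails, then $A\notin\mathbf S^+$. By Gaussianity, $A$ is jointly independent of $(\{B\}\cup\mathbf S^+)\setminus\mathbf C$ given $\mathbf C$. Multiplying the density by a function of $\mathbf S^+$ preserves this independence. The case of (F2) is symmetric.

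*If the independence persists, there is no refutation.* Let $r_A=a^\top\mathbf V$ and $r_B=b^\top\mathbf V$ be the residuals of $A$ and $B$ on $\mathbf C$. The variables $r_A$, $r_B$ and $\mathbf C$ are mutually independent. Put
$$\alpha_A=a^\top v,\qquad \alpha_B=b^\top v,\qquad g_A=\mathrm{Cov}(\mathbf S,r_A),\qquad g_B=\mathrm{Cov}(\mathbf S,r_B).$$
If $\alpha_A=0$ and $g_A=0$, then $r_A$ is uncorrelated with $e$ and $\mathbf S$, hence with $\mathbf S^+$, and (F1) fails. Likewise, (F2) fails if $\alpha_B=0$ and $g_B=0$.

Let $\zeta=\delta^\top\mathbf S+\eta$, where $\eta\sim\mathcal N(0,u)$ is independent of $\mathbf V$ and $u\ge0$. By (2), $\mathbf V+v\zeta$ has law $P^{\mathbf S,\beta_0+\delta,t_0+u}$. With $\mathbf C'=\mathbf C+v_{\mathbf C}\zeta$, persistence gives
$$\mathrm{Cov}(r_A+\alpha_A\zeta,\ r_B+\alpha_B\zeta\mid\mathbf C')=0.\tag{3}$$

First take $\delta=0$ and $u>0$. The left side is $\alpha_A\alpha_B\mathrm{Var}(\eta\mid\mathbf C')$, and this variance is positive because $\mathbf C$ is nonsingular. After exchanging $A$ and $B$ if necessary, $\alpha_A=0$. If $g_A=0$, we are done.

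Otherwise take $u=0$ and put $\Gamma=\mathrm{Var}(\mathbf C')$. Equation (3) becomes
$$(\delta^\top g_A)\Big[\alpha_B-v_{\mathbf C}^\top\Gamma^{-1}\big((\delta^\top g_B)v_{\mathbf C}+\alpha_B\mathrm{Cov}(\mathbf C',\zeta)\big)\Big]=0.$$
Letting $\delta\to0$ through nonzero multiples of $g_A$ gives $\alpha_B=0$. Consequently,
$$(\delta^\top g_A)(\delta^\top g_B)\,v_{\mathbf C}^\top\Gamma^{-1}v_{\mathbf C}=0\quad\text{for all }\delta.$$
Since $\Gamma$ is positive definite, $g_B=0$ or $v_{\mathbf C}=0$. In the first case, (F2) fails. In the second, $v_A=\alpha_A=0$ and $v_B=\alpha_B=0$, so (F3) fails. ∎

### A.2 Proof of correctness and optimality

**Proof of Theorem 7.**

**(a)** An independence $X\perp B\mid\mathbf C$ refutes every set containing $B$, with witnesses $X,B,X$. Hence Steps 2 and 3 remove only refuted sets, and all of $\mathcal S_0$ survives. Under FF, this includes $\mathrm{Pa}(X)$.

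**(b)** Under the CFA, Prop. 4(1) gives $\mathcal P(G^*)\subseteq\mathcal S_0$, so FF holds. Step 2 leaves $\mathbf N=\mathrm{Ne}(X)$. It remains to show that Step 3 discards every $\mathbf S\subseteq\mathbf N$ outside $\mathcal P(G^*)=\mathcal P(H)$.

A path that is open in $G^*[\mathbf R]$ given $\mathbf C\cap\mathbf R$ is open in $G^*$ given $\mathbf C$. Since $H$ is equivalent to $G^*[\mathbf R]$, this has two consequences. First, $\mathbf C_{AB}\cap\mathbf R$ d-separates $A$ and $B$ in $H$. Second,
$$\mathrm{Dep}_H(A\mid\mathbf C\cap\mathbf R)\subseteq\mathrm{Dep}(A\mid\mathbf C)\quad\text{for all }A\in\mathbf R\setminus\mathbf C.$$
By the first and Prop. 4(2), Step 3 finds a refutation in $H$. By the second and the choice of $\mathbf C_{AB}$, the tests confirm it.

**(c)** A Gaussian statement $\sigma=(A\perp B\mid\mathbf C)$ holds iff the covariance minor with rows $\{A\}\cup\mathbf C$ and columns $\{B\}\cup\mathbf C$ vanishes. By (2), this minor is a polynomial $f_\sigma(\beta,t)$. Let $f$ be the product of those $f_\sigma$ that are not identically zero.

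If $f(\beta,t)\ne0$, then every independence at $(\beta,t)$ holds for all treatment equations. By Prop. 5, none of them refutes $\mathrm{Pa}(X)$.

**(d)** Let $\mathbf S\in\mathcal S_0$. Represent $P$ on a complete DAG ordered with $\mathbf S$ first, $X$ next, and the other nodes last. Varying the treatment equation produces the laws $P^{\mathbf S,\beta,t}$. In all these models, the true ATE is $\theta_{\mathbf S}(P)$.

Every independence of $P$ persists, by Prop. 5. Every dependence corresponds to a nonzero polynomial $f_\sigma$. Therefore
$$P^{\mathbf S,\beta,t}\text{ and }P\text{ have the same independences for almost every }(\beta,t).\tag{4}$$

A CI algorithm returns the same finite list on $P$ and on these distributions. If it is robust, some set $\mathbf S'$ in that list satisfies
$$\theta_{\mathbf S'}(P^{\mathbf S,\beta,t})=\theta_{\mathbf S}(P)$$
on a set of positive measure. The left side is zero or a regression coefficient, so it is a rational function without poles for $t>0$. The equality thus holds everywhere. At $(\beta_0,t_0)$, it reads $\theta_{\mathbf S'}(P)=\theta_{\mathbf S}(P)$. ∎

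**SD is a search.** SD processes nodes outward from $X$. At each node, it tests the incident edges against subsets of that node's current neighbors. Let $\mathbf R$ be the set of processed nodes, and assume the CFA.

Every nonadjacent pair is separated by the parents of one endpoint, and true edges are never removed. Hence SD finds the skeleton and UCs of $G^*[\mathbf R]$, together with separators. Each non-neighbor of $X$ is separated from $X$ when one of the two is processed.

By (G1), restricting equivalent DAGs to $\mathbf R$ preserves equivalence, so $\mathcal P(G^*)\subseteq\mathcal P(G^*[\mathbf R])$. SD stops when the latter is a singleton, or when its queue is empty and so $\mathbf R$ contains the component of $X$. Equality holds in both cases.

### A.3 The lower bound and the counterexample

Both results use one construction. Fix sets $\mathbf M\subseteq\mathbf N$ with $Y\in\mathbf M$, and let $\mathbf Z=\{Z_1,Z_2,Z_3\}$. Define a DAG $J$ on $\mathbf Z\cup\mathbf N\cup\{X\}$ with the following edges:

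- $Z_1\to Z_3\leftarrow Z_2$;
- $Z_3\to W$ for every $W\in\mathbf M$;
- a complete DAG on $\mathbf N\cup\{X\}$, with $\mathbf M$ first and $X$ last.

The path $Z_1\to Z_3\to Y\to X$ is compelled, because its first edge lies in a UC and its triples are unshielded. So the ATE set of $J$ is $\{0\}$.

Let $J^m$ be the skeleton of $J$ with the edge $Z_1-Z_2$ added. Adding $Z_1\to Z_2$ to $J$ gives a DAG without UCs. Moreover, every node other than $Z_1,Z_2$ descends from $Z_3$. By (G2), the d-separations of $J$ are exactly the separations of $J^m$, together with $Z_1\perp Z_2$.

Call $\mathbf S$ *eligible* if $\emptyset\ne\mathbf S\subseteq\mathbf N\setminus\{Y\}$ and $|\mathbf M\setminus\mathbf S|\ge2$.

**Lemma 13.** For every eligible $\mathbf S$, there is a linear Gaussian model with $\mathrm{Pa}(X)=\mathbf S$ and $\theta^*\ne0$ that has the following property. For almost every treatment equation, its independences are exactly the d-separations of $J$ and the statements
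$$X\perp Z_i\mid\mathbf S\cup\mathbf Z',\qquad i\in\{1,2,3\},\quad\mathbf Z'\subseteq\mathbf Z\setminus\{Z_i\}.\tag{5}$$

*Proof.* We first construct one Gaussian law with these independences. By (G5), fix a Gaussian law on $\mathbf Z\cup\mathbf N$ that is faithful to $J-X$. The vector $\gamma=\mathrm{Cov}(\mathbf N,Z_3\mid\mathbf S)$ has support $\mathbf N\setminus\mathbf S$.

Set $X=b^\top\mathbf N+\varepsilon$, with independent Gaussian noise of variance $u>0$ and with $b$ in the hyperplane $\gamma^\perp$. Every such law is Markov to $J$ and satisfies $X\perp Z_3\mid\mathbf S$. Since $X\perp\{Z_1,Z_2\}\mid\mathbf S\cup\{Z_3\}$, it also satisfies $X\perp\mathbf Z\mid\mathbf S$, and hence (5).

We show that a statement that holds for all these $(b,u)$ is a d-separation or belongs to (5). For statements not involving $X$, this follows from faithfulness.

*The node $X$ is an endpoint.* Suppose $X\perp A\mid\mathbf C$ always holds and is not a d-separation. Then $A$ is connected to the clique $\mathbf N\setminus\mathbf C$ in $J^m-\mathbf C$. By faithfulness, $\mathrm{Cov}(\mathbf N,A\mid\mathbf C)$ has support $\mathbf N\setminus\mathbf C\neq\emptyset$. This vector is orthogonal to $\gamma^\perp$, so it is proportional to $\gamma$. Thus $\mathbf C\cap\mathbf N=\mathbf S$. If $A\in\mathbf Z$, the statement belongs to (5).

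If $A\in\mathbf N\setminus\mathbf S$, contraction with $X\perp\mathbf Z\mid\mathbf S$ shows that $X\perp A\mid\mathbf S$ always holds. Hence $\mathrm{Cov}(\mathbf N,A\mid\mathbf S)=\lambda\gamma$, where $\lambda\ne0$ because the entry at $A$ is positive. The regression of $Z_3$ on $\mathbf N$ then involves only $\mathbf S\cup\{A\}$. But faithfulness gives every node of $\mathbf M$ a nonzero coefficient, and $|\mathbf M\setminus\mathbf S|\ge2$. This is a contradiction.

*The node $X$ is conditioned on.* We have
$$\mathrm{Cov}(A,B\mid\mathbf C,X)=\mathrm{Cov}(A,B\mid\mathbf C)-\frac{\mathrm{Cov}(A,X\mid\mathbf C)\,\mathrm{Cov}(B,X\mid\mathbf C)}{\mathrm{Var}(X\mid\mathbf C)}.$$
If this always vanishes, letting $u\to\infty$ gives $A\perp B\mid\mathbf C$, which is a d-separation. A separation in $J^m$ remains one when $X$ is added. The only other possibility is $Z_1\perp Z_2$ with $\mathbf C=\emptyset$. In that case, one of the linear forms $\mathrm{Cov}(Z_i,X)$, $i=1,2$, vanishes on $\gamma^\perp$. The previous case then forces $\mathbf S=\emptyset$, a contradiction.

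Every other statement thus fails for almost all $(b,u)$. Choose a point at which they all fail, and call the resulting law $P$. None of its independences refutes $\mathbf S$:

- For a separation in $J^m$, one endpoint is separated from the clique $\mathbf S^+\setminus\mathbf C$. So (F1) or (F2) fails.
- For $Z_1\perp Z_2$, (F3) fails because $X\perp\mathbf Z\mid\mathbf S$.
- For a statement in (5), $\mathrm{Dep}(Z_i\mid\mathbf S\cup\mathbf Z')$ misses $\mathbf S^+$.

Now use the model with $\mathrm{Pa}(X)=\mathbf S$ from the proof of Thm. 7(d). By (4), it has the required independences. Its ATE is nonzero because $X\not\perp Y\mid\mathbf S$. ∎

**Proof of Proposition 9.** Take $\mathbf M=\mathbf N$ with $|\mathbf N|=d$, and a Gaussian model faithful to $J$. An algorithm that returns $\Theta^*=\{0\}$ lists only sets containing $Y$, because $X$ and $Y$ are dependent given every other set.

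There are $2^{d-1}-2$ eligible sets, and their collections (5) are disjoint. An algorithm that runs fewer tests misses one collection entirely. In the corresponding model of Lemma 13, it receives the same answers for almost every treatment equation. It therefore returns $\{0\}$ although $\theta^*\ne0$, so it is not robust. ∎

**Proof of Proposition 10.** Take $|\mathbf M|=2$, $|\mathbf N|=5$ and $\mathbf S=\mathbf N\setminus\mathbf M$, and use the model of Lemma 13.

*PC and SD.* For each nonadjacent pair of $J$ and either endpoint, some set of at most two neighbors of that endpoint separates the pair. It is one of $\emptyset$, $\{Z_3\}$ and $\mathbf M$. Both algorithms try conditioning sets in order of size. They therefore remove each edge $X-Z_i$ before reaching a statement in (5), and so run as they would on a distribution faithful to $J$. They orient $Y\to X$.

*LDECC.* The Markov blanket of $X$ is $\mathbf N$, and none of its nodes can be separated from $X$. LDECC finds $Z_1\perp Z_2$ and $Z_1\not\perp Z_2\mid X$. For $i=1,2$, it marks as parents the smallest subset of $\mathbf N$ that separates $Z_i$ from $X$. This subset is $\mathbf M$, which contains $Y$.

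*Sparsest and adjacency-faithful DAGs.* The pairs that can be made independent are exactly those nonadjacent in $J$. Since $P$ is Markov to $J$, every DAG in part 2 has the skeleton of $J$.

For pairs not containing $X$, the independences are the d-separations of $J$. Thus unshielded triples with such endpoints have the same collider status as in $J$. This forces $Z_1\to Z_3\to Y$, and $Y\to W$ for every $W\in\mathbf S$.

If $X\to Y$, any d-separator of $Z_3$ and $X$ must avoid $Y$ and its descendants, including $\mathbf S$. But every independence between $Z_3$ and $X$ conditions on all of $\mathbf M$ or all of $\mathbf S$. Hence $Y\to X$. ∎

### A.4 Partial faithfulness and discrete models

**Proof of Proposition 11.** Let $\mathbf S\in\mathcal S_0$. The Markov property and the first sentence of the proof of Thm. 7(a) give $\mathbf S\subseteq\mathrm{Ne}(X)$. If $\mathbf S\notin\mathcal P(G^*)$, Prop. 4 provides a d-separation that refutes it in $G^*$.

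That independence holds in $P$. Each witnessing d-connection has an endpoint in $\mathbf S^+$, so it is a dependence by hypothesis. This contradicts $\mathbf S\in\mathcal S_0$. The last assertion follows from Thm. 7(a). ∎

**Proof of Theorem 12.** For part 1, each independence is a finite system of polynomial equations in the treatment table. It holds either for all tables or on a null set. Outside finitely many null sets, $\mathrm{Pa}(X)$ is therefore stable.

For part 2, we may assume by (G5) that $P$ is faithful. Suppose $\mathbf S$ is the parent set of $X$ in an equivalent DAG. Then every $P^{\mathbf S,q}$ factorizes over that DAG, so $\mathbf S$ is stable.

Now fix $\mathbf S\notin\mathcal P(G^*)$. By Prop. 4, some d-separation $A\perp B\mid\mathbf C$ refutes $\mathbf S$ in $G^*$. We show that it persists under all reweightings only for a null set of tables. Label two values of each variable $0$ and $1$.

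*Persistence implies an equation.* Suppose the independence persists. The matrices
$$\big(P^{\mathbf S,q}(A=a,B=b,\mathbf C=0)\big)_{a,b}$$
then form a convex family of rank-one matrices, which includes that of $P$. Any two share a column space or a row space, since otherwise their average has rank two. If two have different column spaces, they share a row space, and every other member must share it too. So the whole family has a common column space or a common row space.

After exchanging $A$ and $B$ if necessary, we obtain
$$P^{\mathbf S,q}(A=0\mid B=0,\mathbf C=0)=P(A=0\mid\mathbf C=0)\quad\text{for all }q.\tag{6}$$
Put $\mathbf W=\{B\}\cup\mathbf C\cup\mathbf S$, and define
$$\phi=\mathbb 1\{A=0\}-P(A=0\mid\mathbf C=0),\qquad \psi=\mathbb 1\{X=0\}-P(X=0\mid\mathbf S=0).$$
Apply (6) to the kernels $p(x\mid\mathbf s)$ and $p(x\mid\mathbf s)\big(1+\tfrac12\psi\,\mathbb 1\{\mathbf s=0\}\big)$. Under both, $\phi\,\mathbb 1\{B=0,\mathbf C=0\}$ has mean zero. Subtracting the two means gives $F=0$, where
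$$F=E[\phi\psi\mid\mathbf W=0]=\mathrm{Cov}(\phi,\psi\mid\mathbf W=0)+E[\phi\mid\mathbf W=0]\,E[\psi\mid\mathbf W=0].$$
This is a rational function of the tables. It suffices to show that it is not identically zero. As (F1)–(F3) are symmetric in $A$ and $B$, the argument covers both orders.

*Case 1: $A,X\notin\mathbf W$ and $X\in\mathrm{Dep}_{G^*}(A\mid\mathbf W)$.* If $A=X$, mutually independent variables give $F>0$. Otherwise we use a parity construction in the style of Geiger and Pearl (1990).

Choose a path from $A$ to $X$ that is open given $\mathbf W$ and has the fewest colliders. From each collider, choose a shortest directed path to $\mathbf W$. These side paths meet the main path only at their starting nodes and are pairwise disjoint. Indeed, rerouting at a first additional intersection would give an open path with at least two colliders removed and at most one added. When a side path returns to the main path, the second removed collider exists by acyclicity.

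In this subgraph, let each node with parents be their sum modulo two. Let all other nodes of $G^*$ be independent fair bits. Each collider-free segment of the main path then carries one fair bit. The event $\mathbf W=0$ has positive probability and forces consecutive bits to agree, so it forces $A=X$.

Flipping all these bits leaves $\mathbf W$ unchanged. Hence $A$ and $X$ remain fair given any part of $\mathbf W$, and $F=1/4$. These tables are a limit of positive tables, and $F$ is continuous there. So $F\not\equiv0$.

*Case 2: all other cases.* Here $A\in\mathbf W$, or $X\in\mathbf W$, or $\mathbf W$ d-separates them. The covariance term vanishes identically. If $F\equiv0$, one of the two remaining rational factors vanishes identically.

Suppose $E[\phi\mid\mathbf W=0]\equiv0$. Then $A\notin\mathbf W$. By relabeling values, $A\perp\mathbf W\setminus\mathbf C\mid\mathbf C$ for all tables, so this is a d-separation by (G5). Either $X\in\mathbf W$, or $\mathbf W$ d-separates $A$ from $X$. By contraction, $\mathrm{Dep}_{G^*}(A\mid\mathbf C)$ misses $\mathbf W\cup\{X\}$, contradicting (F1).

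If instead $E[\psi\mid\mathbf W=0]\equiv0$, the same argument shows that $\mathrm{Dep}_{G^*}(X\mid\mathbf S)$ misses $\mathbf W\cup\{A\}$, contradicting (F3).

Thus each $\mathbf S\notin\mathcal P(G^*)$ is stable only on a null set of tables. There are finitely many such sets, which proves part 2. ∎
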